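# Exact penalization of pointwise state constraints above the feasibility threshold, without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the distributed control of a semilinear elliptic equation under the constraints $\alpha\le u\le\beta$ and $|y|\le\delta$. Let $\delta_0$ be the smallest bound for which a feasible control exists. We assume that $\delta>\delta_0$ and that the data satisfy a gap condition, which holds, for instance, for a Tikhonov cost with continuous bounds $\alpha<\beta$. We prove that a local solution admits an exact penalization of the state constraint if and only if it has a Lagrange multiplier, and if and only if it satisfies the linearized Slater condition. No second order condition is used, and the dimension is arbitrary. Examples show that neither assumption can be omitted. If the state constraint is imposed in the whole domain, the bounds $\alpha<\beta$ are constant and the nonlinearity does not depend on $x$, then every local solution admits an exact penalization, for every $\delta>\delta_0$.

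**Keywords:** optimal control, semilinear elliptic equations, pointwise state constraints, exact penalization, calmness, linearized Slater condition.

## 1. Introduction

We consider control problems for a semilinear elliptic equation in which the control lies between two bounds and the state satisfies $|y|\le\delta$ on a compact set $K$. The question is when the state constraint can be replaced by the term $\rho(\|y\|_{C(K)}-\delta)^+$, with a finite $\rho$, without losing a given local solution. This is equivalent to a one-sided Lipschitz property of the optimal value as a function of $\delta$, known as calmness or strong stability; see Clarke (1976), Burke (1991) and Bonnans and Casas (1995).

There are two standard sufficient conditions. The first is the linearized Slater condition, which gives exactness through the theorem of Robinson (1976). It is usually imposed as a hypothesis on the unknown solution; see Casas and Tröltzsch (2010) or Karl, Neitzel and Wachsmuth (2018). The second is the main result of Casas (2009, Theorem 4): in dimension two or three, the first order conditions together with the second order sufficient conditions of Casas, de los Reyes and Tröltzsch (2008) imply strong stability.

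Second order conditions have since been developed for other state constrained problems, for instance by Casas, Mateos and Rösch (2024) and Casas, Chrysafinos and Mateos (2026). We know of no result that removes them from the theorem just quoted. For general nonlinear programs this cannot be done. The origin is a strict local minimum of $x_1^2-x_2^2$ subject to $x_2^4(1-x_2)\le0$, it has a multiplier, and strictly feasible points exist, yet no finite penalty is exact.

We show that for the elliptic problem the second order conditions can be removed. Let $\delta_0$ be the feasibility threshold. Suppose that $\delta>\delta_0$ and that the data satisfy the gap condition (A5) below. Then *the first order conditions by themselves imply the linearized Slater condition*. At a local solution, therefore, the existence of a multiplier, the Slater condition, strong stability and exact penalization are all equivalent (Theorem 2). The solution need not be strict or isolated. We do not recover Casas's theorem when $\delta=\delta_0$ or when (A5) fails. In both cases we show by example that strict local optimality cannot replace his second order conditions.

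The closest precedent known to us is Casas (2008), who found, for finitely many constraint points, a regularity assumption equivalent to the first order conditions. For a one-sided state constraint the comparison principle makes the matter elementary, because the smallest control is the best candidate for a Slater point; compare Neitzel and Wachsmuth (2021). Here $K$ is any compact set and the constraint is two-sided, so an abnormal adjoint state may change sign. The new step is to use a truncation of the ordinary adjoint state as a test function that separates the positive and negative parts of the abnormal one.

Section 2 contains the assumptions and the elliptic tools. Section 3 collects facts on stability and penalization that are essentially known. The main theorem is proved in Section 4. In Section 5 we characterize exactness by the $H^1$-regularity of the control, for Tikhonov costs and suitable bounds. Section 6 describes the set of stable values of $\delta$ and gives a class of problems for which it contains every $\delta>\delta_0$. The counterexamples are in Section 7.

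## 2. The control problem

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded open set with Lipschitz boundary $\Gamma$. The state equation is

$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, with $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\Lambda_A|\xi|^2$ for some $\Lambda_A>0$. The coefficients need not be symmetric. Writing $y_u$ for the solution of (2.1), we study

$$(\mathrm P_\delta)\qquad \min\ J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U,\quad N(u)\le\delta,$$

where $\mathcal U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$, $N(u)=\|y_u\|_K$, and $\|\cdot\|_K$ is the norm of $C(K)$. The feasible set is denoted by $\mathcal U_\delta$.

The next three assumptions are always in force. They follow from those of Casas (2009).

**(A1)** $a_0$ is a Carathéodory function, of class $C^2$ in $y$, with $\partial_ya_0\ge0$ and $a_0(\cdot,0)\in L^p(\Omega)$ for some $n/2<p<\infty$. The derivatives $\partial_ya_0$ and $\partial_y^2a_0$ are bounded on $\Omega\times[-M,M]$ for every $M$.

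**(A2)** $\alpha,\beta\in L^\infty(\Omega)$, $\alpha\le\beta$, and $K\subset\bar\Omega$ is compact and nonempty.

**(A3)** $L$ is a Carathéodory function, of class $C^2$ in $(y,u)$. The functions $L$, $\partial_yL$ and $\partial_uL$ are integrable at $(y,u)=(0,0)$, and the Hessian of $L$ in $(y,u)$ is bounded on $\Omega\times[-M,M]^2$ for every $M$.

Two further assumptions are used only where stated.

**(A4)** $L(x,y,u)=L_0(x,y)+\frac\Lambda2u^2$ with $\Lambda>0$.

**(A5)** For every state $y=y_u$, $u\in\mathcal U$, there are $\ell\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\kappa>0$ such that

$$\partial_uL(x,y(x),\alpha(x))+\kappa\le\ell(x)\le\partial_uL(x,y(x),\beta(x))-\kappa\quad\text{a.e. in }\Omega.$$

Under (A4), condition (A5) says that the interior of $\mathcal U$ in $L^\infty(\Omega)$ contains a function of $H^1(\Omega)$. This is true if $\operatorname{ess\,sup}\alpha<\operatorname{ess\,inf}\beta$, or if $\alpha<\beta$ are continuous in $\bar\Omega$. For such continuous bounds, (A5) also holds whenever $\partial_uL$ is continuous in $\bar\Omega\times\mathbb R^2$ and strictly increasing in $u$.

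We recall some facts from Stampacchia (1965) and Gilbarg and Trudinger (2001, Chapter 8). If $0\le c\in L^\infty(\Omega)$ and $f\in L^p(\Omega)$, the solution $z\in H_0^1(\Omega)$ of $Az+cz=f$ is Hölder continuous in $\bar\Omega$, and

$$\|z\|_\infty\le C\|f\|_{L^p(\Omega)} \tag{2.2}$$

with $C$ independent of $c$. Each $u\in\mathcal U$ has a unique state $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$, and weak* convergence in $\mathcal U$ implies uniform convergence of the states. Hence $J$ is bounded on $\mathcal U$, and the *feasibility threshold*

$$\delta_0=\min_{u\in\mathcal U}N(u)$$

is attained. The difference of two states satisfies

$$A(y_u-y_{u'})+c\,(y_u-y_{u'})=u-u', \tag{2.3}$$

where $c\ge0$ is the mean value of $\partial_ya_0$ between them.

Given $\bar u\in\mathcal U$, we put $\bar y=y_{\bar u}$ and $\bar c=\partial_ya_0(\cdot,\bar y)$. We denote by $z_v\in H_0^1(\Omega)$ the solution of $Az_v+\bar cz_v=v$, and we set

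$$J'(\bar u)v=\int_\Omega\big[\partial_yL(x,\bar y,\bar u)z_v+\partial_uL(x,\bar y,\bar u)v\big]\,dx.$$

Fix $1<s<n/(n-1)$. For every finite real Borel measure $\nu$ in $\Omega$ there is a unique $\psi\in W_0^{1,s}(\Omega)$ with

$$\int_\Omega\psi v\,dx=\int_\Omega z_v\,d\nu\qquad\forall v\in L^\infty(\Omega).$$

It satisfies $\|\psi\|_{W_0^{1,s}(\Omega)}\le C\|\nu\|$, where $\|\nu\|$ is the total variation. We call $\psi$ the adjoint solution associated with $\nu$. The bilinear form of $A^*+\bar c$ is

$$b(\psi,\zeta)=\int_\Omega\Big[\sum_{i,j}a_{ij}\,\partial_{x_i}\zeta\,\partial_{x_j}\psi+\bar c\,\psi\zeta\Big]dx.$$

A measure $\bar\mu\in M(K)=C(K)^*$ is a *multiplier* of $\bar u\in\mathcal U_\delta$ if

$$\int_K\bar y\,d\bar\mu=\delta\|\bar\mu\|,\qquad J'(\bar u)(u-\bar u)+\int_Kz_{u-\bar u}\,d\bar\mu\ge0\quad\forall u\in\mathcal U. \tag{2.4}$$

If $\bar\varphi$ is the adjoint solution associated with $\partial_yL(\cdot,\bar y,\bar u)\,dx+\bar\mu|_\Omega$, the inequality in (2.4) reads

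$$\int_\Omega\big(\bar\varphi+\partial_uL(x,\bar y,\bar u)\big)(u-\bar u)\,dx\ge0\qquad\forall u\in\mathcal U. \tag{2.5}$$

These are the first order conditions (3.5)–(3.7) of Casas (2009). The set of multipliers is denoted by $\mathcal M(\bar u)$.

Subsolutions and supersolutions in an open set are understood in the weak sense and belong to $H^1_{\rm loc}$. For $A+c$ or $A^*+c$, with $0\le c\in L^\infty(\Omega)$, Theorems 8.17 and 8.18 of Gilbarg and Trudinger (2001) give

$$\operatorname*{ess\,sup}_{B_R}w\le C\Big(R^{-n}\int_{B_{2R}}(w^+)^s\,dx\Big)^{1/s}\quad\text{for subsolutions}, \tag{2.6}$$

$$\Big(R^{-n}\int_{B_{2R}}w^s\,dx\Big)^{1/s}\le C\operatorname*{ess\,inf}_{B_R}w\quad\text{for supersolutions }w\ge0. \tag{2.7}$$

The balls are concentric, $\bar B_{4R}$ lies in the open set, and $C$ does not depend on the ball. Inequality (2.7) yields the strong minimum principle: in a connected open set, a nonnegative supersolution either vanishes a.e. or is locally bounded below by positive constants.

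Let $T_k(t)=\max\{-k,\min\{t,k\}\}$. The next lemma rests on the classical truncation method; see Boccardo and Gallouët (1989).

**Lemma 1.** *Let $\psi$ be the adjoint solution associated with $\nu$.*

1. *$T_k(\psi)\in H_0^1(\Omega)$ for every $k>0$, and $\psi\ne0$ if $\nu\neq0$.*
2. *If $\nu\ge0$ in an open set $O\subset\Omega$, then $\psi$ is locally bounded below in $O$, and $\min\{\psi,k\}$ is a supersolution of $A^*+\bar c$ in $O$ for every $k\ge0$.*
3. *If $\nu$ has compact support in $\Omega$, then $\psi$ is bounded near $\Gamma$.*

*Proof.* Extend $\nu$ by zero, let $f_j$ be its mollifications, and let $\psi_j\in H_0^1(\Omega)$ solve $A^*\psi_j+\bar c\psi_j=f_j$. The sequence $\{\psi_j\}$ is bounded in $W_0^{1,s}(\Omega)$, and $\int\psi_jv\,dx=\int f_jz_v\,dx\to\int z_v\,d\nu$. Thus $\psi_j\to\psi$ weakly in $W_0^{1,s}(\Omega)$ and strongly in $L^s(\Omega)$. In particular, $b(\psi,\zeta)=\int\zeta\,d\nu$ for $\zeta\in C_c^\infty(\Omega)$, so $\psi=0$ implies $\nu=0$. Testing with $T_k(\psi_j)$ gives

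$$\Lambda_A\|\nabla T_k(\psi_j)\|_{L^2(\Omega)}^2\le k\|\nu\|. \tag{2.8}$$

This proves the first claim.

Let $O'\Subset O$ be open. For large $j$, $\psi_j$ is a supersolution in a fixed neighborhood of $\bar O'$. By (2.6), $\psi_j\ge-M$ in $O'$, with $M$ independent of $j$. The constant $k\ge0$ is a supersolution, and hence so is $\min\{\psi_j,k\}$. These functions are bounded in $H^1(O')$ by (2.8), and the second claim follows by weak convergence.

For the third, take an open set $O'$ with $\operatorname{supp}\nu\subset O'\Subset\Omega$. For large $j$ we have $f_j=0$ outside $O'$ and, by (2.6), $|\psi_j|\le M$ near $\partial O'$. The function equal to $\psi_j-T_M(\psi_j)$ outside $O'$, and to zero in $O'$, belongs to $H_0^1(\Omega)$. Using it as a test function shows that it vanishes. So $|\psi|\le M$ outside $O'$. ∎

## 3. Strong stability and exact penalization

For $E\subset\mathcal U$ put $V_E(\delta)=\inf\{J(u):u\in E,\ N(u)\le\delta\}$, and let $V=V_{\mathcal U}$. Given $\bar u\in\mathcal U_\delta$, $r>0$ and $1\le q\le\infty$, we denote by $(\mathrm P_\delta^{r,q})$ the restriction of $(\mathrm P_\delta)$ to the set $E=\{u\in\mathcal U:\|u-\bar u\|_{L^q(\Omega)}\le r\}$. The control $\bar u$ is a *local solution in the sense of $L^q(\Omega)$* if it solves $(\mathrm P_\delta^{r,q})$ for some $r$. The same terminology applies to the penalized problem

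$$(\mathrm P_{\delta,\rho})\qquad\min_{u\in\mathcal U}\ J_\rho(u)=J(u)+\rho\,(N(u)-\delta)^+.$$

**Definition 1.** *Let $E$ contain a feasible control. The restriction of $(\mathrm P_\delta)$ to $E$ is strongly stable if there are $C,\varepsilon>0$ such that*

$$V_E(\delta)-V_E(\delta')\le C(\delta'-\delta)\qquad\forall\delta'\in[\delta,\delta+\varepsilon]. \tag{3.1}$$

**Definition 2.** *A control $\bar u\in\mathcal U_\delta$ satisfies the linearized Slater condition if $\|\bar y+z_{u_0-\bar u}\|_K<\delta$ for some $u_0\in\mathcal U$.*

The results of this section are versions of known ones; see Robinson (1976), Han and Mangasarian (1979), Bonnans and Shapiro (2000), and Casas (2009, Section 3). We prove them because we need them in any dimension, and in neighborhoods defined by the state alone.

**Proposition 1.** *The restriction of $(\mathrm P_\delta)$ to $E$ is strongly stable if and only if $\inf_EJ_\rho=V_E(\delta)$ for some $\rho>0$.*

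*Proof.* If the equality holds, then $V_E(\delta)\le J(u)+\rho(\delta'-\delta)$ whenever $u\in E$, $\delta'\ge\delta$ and $N(u)\le\delta'$. This gives (3.1). Conversely, since $J$ is bounded, (3.1) extends to all $\delta'\ge\delta$ with a larger constant $\rho$. Taking $\delta'=\max\{N(u),\delta\}$ we get $J_\rho(u)\ge V_E(\delta)$ for $u\in E$. The inequality $\inf_EJ_\rho\le V_E(\delta)$ is trivial. ∎

**Lemma 2.** *Let $\bar u,u_0\in\mathcal U$ and $z=z_{u_0-\bar u}$. For $u\in\mathcal U$ and $0<t\le1$ put $u_t=u+t(u_0-u)$. There is $C$, independent of $u$ and $t$, such that $|J(u_t)-J(u)|\le Ct$ and*

$$N(u_t)\le(1-t)N(u)+t\|\bar y+z\|_K+Ct\,(t+\|y_u-\bar y\|_\infty). \tag{3.2}$$

*Moreover, $(J(u_t)-J(u))/t\to J'(\bar u)(u_0-\bar u)$ as $t+\|u-\bar u\|_{L^1(\Omega)}\to0$.*

*Proof.* Put $\xi=(y_{u_t}-y_u)/t$ and $w=y_u-\bar y$. By (2.3),

$$A\xi+c_1\xi=u_0-u,\qquad Aw+c_2w=u-\bar u,$$

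with $c_1,c_2\ge0$. Hence $\|\xi\|_\infty\le C$ and $\|c_i-\bar c\|_\infty\le C(t+\|w\|_\infty)$. The function $e=\xi+w-z$ solves

$$Ae+\bar ce=(\bar c-c_1)\xi+(\bar c-c_2)w,$$

so $\|e\|_\infty\le C(t+\|w\|_\infty)$. Now (3.2) follows from the identity $y_{u_t}=(1-t)y_u+t(\bar y+z)+te$.

Next, $(J(u_t)-J(u))/t=\int_\Omega[l_1\xi+l_2(u_0-u)]\,dx$, where $l_1,l_2$ are mean values of $\partial_yL,\partial_uL$. By (A3), they differ from the values at $(\bar y,\bar u)$ by at most $C(t+|w|+|u-\bar u|)$. This gives the bound. It also gives the limit, because $\xi\to z$ uniformly and $\mathcal U$ is bounded in $L^\infty(\Omega)$. ∎

**Proposition 2.** *Let $\bar u\in\mathcal U_\delta$ and $u_0\in\mathcal U$ satisfy $\|\bar y+z_{u_0-\bar u}\|_K\le\delta-\sigma$, and let $0<\theta<\sigma$. There is $\varepsilon>0$ such that, for $u\in\mathcal U$ with $\|y_u-\bar y\|_\infty\le\varepsilon$ and for $|\delta'-\delta|\le\varepsilon$,*

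$$u+t(u_0-u)\in\mathcal U_{\delta'},\qquad\text{where }t=(N(u)-\delta')^+/\theta.$$

*Proof.* We may assume $t>0$, so that $N(u)>\delta-\varepsilon$. For small $\varepsilon$ we have $t\le2\varepsilon/\theta\le1$, and (3.2) gives

$$N(u_t)\le N(u)-t\big[\sigma-\varepsilon-C(t+\varepsilon)\big]\le N(u)-t\theta=\delta'.\qquad∎$$

**Proposition 3.** *Let $\bar u$ be a local solution of $(\mathrm P_\delta)$ in the sense of $L^q(\Omega)$.*

1. *If $\bar u$ is a local solution of $(\mathrm P_{\delta,\rho})$, it has a multiplier of norm at most $\rho$.*
2. *If $\bar u$ satisfies the linearized Slater condition, then $\mathcal M(\bar u)\neq\emptyset$ and $\rho^*=\max\{\|\mu\|:\mu\in\mathcal M(\bar u)\}$ exists. For $\rho>\rho^*$, every infeasible $u\in\mathcal U$ close enough to $\bar u$ in $L^q(\Omega)$ satisfies $J_\rho(u)>J(\bar u)$.*

*Proof.* 1. Lemma 2, applied to segments starting at $\bar u$, gives

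$$J'(\bar u)(u-\bar u)+\rho\,(\|\bar y+z_{u-\bar u}\|_K-\delta)^+\ge0\qquad\forall u\in\mathcal U.$$

We have $\rho(\|y\|_K-\delta)^+=\max_{\|\mu\|\le\rho}(\int y\,d\mu-\delta\|\mu\|)$. The minimax theorem on this weak* compact ball yields $\mu$, with $\|\mu\|\le\rho$, such that

$$J'(\bar u)(u-\bar u)+\int_K(\bar y+z_{u-\bar u})\,d\mu\ge\delta\|\mu\|\qquad\forall u\in\mathcal U.$$

The choice $u=\bar u$ gives $\int\bar y\,d\mu=\delta\|\mu\|$, and (2.4) follows.

2. Consider the convex function

$$h(\sigma)=\inf\{J'(\bar u)(u-\bar u):u\in\mathcal U,\ \|\bar y+z_{u-\bar u}\|_K\le\delta-\sigma\}.$$

It is finite, and hence continuous, near $0$, and $h(0)\le0$. If $u$ is admissible here for some $\sigma>0$, then $\bar u+t(u-\bar u)$ is feasible for small $t$, by (3.2). So $h(\sigma)\ge0$ for $\sigma>0$, and $h(0)=0$.

Let $\rho^*=h'_+(0)\ge0$. By convexity, $h(\sigma)\ge\rho^*\sigma$ for all real $\sigma$. Therefore

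$$J'(\bar u)(u-\bar u)+\rho^*\|\bar y+z_{u-\bar u}\|_K\ge\rho^*\delta\qquad\forall u\in\mathcal U.$$

The minimax theorem gives $\mu$, with $\|\mu\|\le\rho^*$, such that $J'(\bar u)(u-\bar u)+\int(\bar y+z_{u-\bar u})\,d\mu\ge\rho^*\delta$ on $\mathcal U$. Taking $u=\bar u$ and using $\delta>0$, we find that $\|\mu\|=\rho^*$ and $\mu\in\mathcal M(\bar u)$. On the other hand, (2.4) shows that every multiplier satisfies $\sigma\|\mu\|\le h(\sigma)$ for $\sigma>0$. So $\rho^*$ is the maximal norm.

Let $\rho>\rho^*$. Choose $0<\theta<\sigma$ and $u_0\in\mathcal U$ with $\|\bar y+z_{u_0-\bar u}\|_K\le\delta-\sigma$ and $J'(\bar u)(u_0-\bar u)<\rho\theta$. Let $u$ be infeasible and close to $\bar u$, and put $t=(N(u)-\delta)/\theta$. By Proposition 2, $u_t$ is feasible, and it is close to $\bar u$ in $L^q(\Omega)$. Lemma 2 gives

$$J(\bar u)\le J(u_t)<J(u)+\rho\theta t=J_\rho(u).\qquad∎$$

## 4. First order conditions and the Slater condition

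Let $\delta>0$ and $\bar u\in\mathcal U_\delta$. The sets

$$K_\pm=\{x\in K:\bar y(x)=\pm\delta\}$$

are disjoint compact subsets of $\Omega$, possibly empty. The change of sign $(y,u)\mapsto(-y,-u)$ preserves our assumptions and interchanges the roles of $K_+$ and $K_-$, and of the two control bounds. We refer to this as symmetry.

We begin with the usual dual form of the failure of the Slater condition.

**Lemma 3.** *Suppose that $\bar u$ does not satisfy the linearized Slater condition. Then there is $\nu=\nu_+-\nu_-\neq0$, with $\nu_\pm\ge0$ supported in $K_\pm$, whose adjoint solution $\psi\ne0$ satisfies*

$$\bar u=\alpha\ \text{ a.e. in }\{\psi>0\},\qquad\bar u=\beta\ \text{ a.e. in }\{\psi<0\}. \tag{4.1}$$

*The function $\psi^+$ is a subsolution of $A^*+\bar c$ in $\Omega\setminus K_+$, and it is bounded outside every neighborhood of $K_+$. If $\psi^+$ is bounded in $\Omega$, then $\psi^+\in H_0^1(\Omega)$ and*

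$$b(\psi^+,\zeta)\le0\quad\text{for every }0\le\zeta\in H_0^1(\Omega)\text{ vanishing near }K_+. \tag{4.2}$$

*Proof.* The convex set $\{\bar y+z_{u-\bar u}:u\in\mathcal U\}$ does not meet the open ball of radius $\delta$ in $C(K)$. So there is $\nu\neq0$ with $\int(\bar y+z_{u-\bar u})\,d\nu\ge\delta\|\nu\|$ for all $u\in\mathcal U$. For $u=\bar u$ this gives $\int\bar y\,d\nu=\delta\|\nu\|$, which is the assertion about the supports. It follows that $\int\psi(u-\bar u)\,dx\ge0$ on $\mathcal U$, and this is (4.1).

The other claims follow from Lemma 1, applied to $-\psi$ with $O=\Omega\setminus K_+$ and $k=0$. For (4.2), note that $\zeta$ is a limit in $H^1(\Omega)$ of nonnegative functions with compact support in $O$. ∎

The next lemma is the key step. It shows that above the threshold the sets $\{\psi>0\}$ and $\{\psi<0\}$ cannot be separated by a Sobolev function.

**Lemma 4.** *Let $\psi$ be as in Lemma 3. Suppose that there is $\chi\in H^1_{\rm loc}(\Omega)$, with $0\le\chi\le1$, such that $\chi=1$ a.e. in $\{\psi>0\}$ and $\chi=0$ a.e. in $\{\psi<0\}$. Then $\delta=\delta_0$.*

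*Proof.* By symmetry we may assume $\psi^+\neq0$. Put $O=\Omega\setminus K_-$ and $m=\min\{\psi,1\}$.

*Step 1. $m^+$ is a supersolution of $A^*+\bar c$ in $O$.* By Lemma 1, $m$ is a locally bounded supersolution in $O$. The gradient of a Sobolev function vanishes a.e. on each of its level sets. Hence $\nabla\chi=0$ a.e. in $\{m\neq0\}$, and $\nabla m=0$ a.e. in $\{m=0\}$. Consequently, a.e. in $O$,

$$\chi m=m^+,\qquad\chi\nabla m=\nabla m^+,\qquad\partial_{x_i}\chi\,\partial_{x_j}m=0\quad\forall i,j.$$

If $0\le\zeta\in C_c^\infty(O)$, then $\chi\zeta$ is an admissible test function for $m$. These identities give

$$b(m^+,\zeta)=b(m,\chi\zeta)\ge0.$$

*Step 2. There is a connected component $\omega$ of $O$ that meets $K_+$ and in which $\bar u=\alpha$ a.e.* Suppose that $m^+$ vanishes a.e. in every component of $O$ that meets $K_+$. The union of these components is a neighborhood of $K_+$. By Lemma 3, $\psi^+$ is then bounded, and we can take $\zeta=\psi^+$ in (4.2). This gives $\psi^+=0$, a contradiction.

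So $m^+$ does not vanish identically in some component $\omega$ meeting $K_+$. By Step 1 and the strong minimum principle, $\psi>0$ a.e. in $\omega$. The claim follows from (4.1).

*Step 3. No control is strictly feasible.* Let $u\in\mathcal U_\delta$ and $w=y_u-\bar y$. By (2.3) and Step 2,

$$Aw+cw=u-\alpha\ge0\quad\text{in }\omega,$$

with $c\ge0$. The boundary of $\omega$ lies in $\Gamma\cup K_-$. We have $w=0$ on $\Gamma$, and $w=y_u+\delta\ge0$ on $K_-$. Since $w$ is continuous, the restriction of $(-w-\varepsilon)^+$ to $\omega$ has compact support in $\omega$ for every $\varepsilon>0$. Testing with it shows that it vanishes. Thus $w\ge0$ in $\omega$.

At a point of $\omega\cap K_+$ we obtain $y_u\ge\delta$. Hence $N(u)=\delta$ for every $u\in\mathcal U_\delta$, that is, $\delta=\delta_0$. ∎

**Definition 3.** *A control $\bar u\in\mathcal U$ is separated if there is $\chi\in H^1_{\rm loc}(\Omega)$, with $0\le\chi\le1$, such that $\chi=1$ a.e. in $\{\bar u=\alpha\}$ and $\chi=0$ a.e. in $\{\bar u=\beta\}$.*

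Roughly speaking, a separated control does not jump from one bound to the other.

**Theorem 1.** *Let $\delta>\delta_0$ and $\bar u\in\mathcal U_\delta$. If $\bar u$ is separated, it satisfies the linearized Slater condition. If (A5) holds and $\mathcal M(\bar u)\neq\emptyset$, then $\bar u$ is separated.*

*Proof.* If the Slater condition failed, (4.1) would allow us to use the function $\chi$ of Definition 3 in Lemma 4, and we would get $\delta=\delta_0$. This proves the first assertion.

For the second, let $\bar\varphi$ satisfy (2.5), and take $\ell$ and $\kappa$ from (A5) for the state $\bar y$. Note that (A5) forces $\alpha<\beta$ a.e. The pointwise form of (2.5) therefore gives

$$\bar\varphi\ge-\partial_uL(x,\bar y,\alpha)\ge\kappa-\ell\quad\text{a.e. in }\{\bar u=\alpha\},$$

$$\bar\varphi\le-\partial_uL(x,\bar y,\beta)\le-\kappa-\ell\quad\text{a.e. in }\{\bar u=\beta\}.$$

With $k=\kappa+\|\ell\|_\infty$, the function $T_k(\bar\varphi)$ obeys the same bounds $\kappa-\ell$ and $-\kappa-\ell$ on these sets. It belongs to $H_0^1(\Omega)$ by Lemma 1. Hence

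$$\chi=\frac12+\frac1{2\kappa}\,T_\kappa\big(T_k(\bar\varphi)+\ell\big)$$

has the required properties. ∎

No optimality of $\bar u$ was used in Theorem 1. We can now prove the main result.

**Theorem 2.** *Assume (A1)–(A3), (A5) and $\delta>\delta_0$. Let $\bar u$ be a local solution of $(\mathrm P_\delta)$ in the sense of $L^q(\Omega)$, $1\le q\le\infty$. The following statements are equivalent.*

- *(a) $\bar u$ has a multiplier.*
- *(b) $\bar u$ is separated.*
- *(c) $\bar u$ satisfies the linearized Slater condition.*
- *(d) $\bar u$ is a local solution of $(\mathrm P_{\delta,\rho})$ in the sense of $L^q(\Omega)$ for some $\rho>0$.*
- *(e) $(\mathrm P_\delta^{r,q})$ is strongly stable for all sufficiently small $r>0$.*

*If they hold, then $\mathcal M(\bar u)$ is bounded. The penalization in (d) is exact for $\rho>\max_{\mu\in\mathcal M(\bar u)}\|\mu\|$, and it is not exact for $\rho<\inf_{\mu\in\mathcal M(\bar u)}\|\mu\|$. In the first case, a strict local solution of $(\mathrm P_\delta)$ remains strict for $(\mathrm P_{\delta,\rho})$.*

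*Proof.* Theorem 1 gives (a) ⇒ (b) ⇒ (c). Proposition 3 gives (c) ⇒ (d) ⇒ (a), as well as the final assertions. The equivalence of (d) and (e) is Proposition 1. ∎

**Remark 1.** The hypotheses of Casas (2009, Theorem 4) imply (a) and, by Theorem 3 of that paper, local optimality in the sense of $L^\infty(\Omega)$. The conclusion there is the strong stability of $(\mathrm P_\delta^{r,\infty})$ for some $r$. Under (A5) and for $\delta>\delta_0$, Theorem 2 replaces both second order hypotheses by local optimality alone. The remaining hypothesis (a) is necessary. The conclusion is also stronger, since (c) and Proposition 2 give an error bound that does not involve the cost.

## 5. Regularity of the local solutions

Casas and Tröltzsch (2010) derived the $H^1$-regularity of optimal controls from the Slater condition, and Casas (2009, Theorem 8) derived it from exact penalization. The next theorem gives the converse. The truncation proof of the direct implication is not new; compare Casas and Tröltzsch (2014).

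**Theorem 3.** *Assume (A4) and $\delta>\delta_0$. Let $\alpha,\beta\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfy $\operatorname{ess\,inf}(\beta-\alpha)>0$. Then a local solution $\bar u$ of $(\mathrm P_\delta)$ has the properties (a)–(e) if and only if $\bar u\in H^1(\Omega)$.*

*Proof.* Condition (A5) holds with $\ell=\Lambda(\alpha+\beta)/2$. If $\bar u\in H^1(\Omega)$, the function $\chi=(\beta-\bar u)/(\beta-\alpha)$ shows that $\bar u$ is separated. Conversely, (2.5) implies

$$\bar u=\max\{\alpha,\min\{\beta,-T_k(\bar\varphi)/\Lambda\}\}$$

for large $k$, and this function is in $H^1(\Omega)$ by Lemma 1. ∎

## 6. The stable values of the state bound

By monotonicity of $V$, problem $(\mathrm P_\delta)$ is strongly stable for almost every $\delta\geq\delta_0$; see Casas (2009, Proposition 1). We now sharpen this statement.

Let $\Sigma\subset\mathcal U_\delta$ be weak* compact, and suppose that all its elements satisfy the linearized Slater condition. Their states form a compact subset of $C(\bar\Omega)$. Cover it by finitely many of the balls given by Proposition 2, and use the bound $|J(u_t)-J(u)|\le Ct$. We obtain an open neighborhood $\mathcal N$ of these states, and constants $C,\varepsilon>0$, such that

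$$V(\delta')\le J(u)+C\,(N(u)-\delta')^+\qquad\text{if }u\in\mathcal U,\ y_u\in\mathcal N,\ |\delta'-\delta|\le\varepsilon. \tag{6.1}$$

**Theorem 4.** *Assume (A5).*

1. *For almost every $\delta>\delta_0$, all local solutions of $(\mathrm P_\delta)$ in the sense of $L^q(\Omega)$, $q<\infty$, satisfy the linearized Slater condition.*
2. *Let $L$ be convex in $u$ and $\delta>\delta_0$. Then $(\mathrm P_\delta)$ is strongly stable if and only if each of its global solutions has a multiplier. These values of $\delta$ form an open subset of $(\delta_0,\infty)$ of full measure, on which $V$ is locally Lipschitz.*

*Proof.* 1. Since $\mathcal U$ is bounded in $L^\infty(\Omega)$, it suffices to treat $q=1$. Take a countable base $\{E_i\}$ of the $L^1$-topology of $\mathcal U$. Each $V_{E_i}$ is nonincreasing, and it is finite precisely on a half-line. Discard the endpoints of these half-lines and the points at which some finite $V_{E_i}$ is not differentiable. The discarded set is null.

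Let $\delta$ be a remaining value and $\bar u$ a local solution. Then $\bar u$ minimizes $J$ on $E_i\cap\mathcal U_\delta$ for some $E_i\ni\bar u$, and (3.1) holds for $E_i$. By Proposition 1, $\bar u$ has property (d) of Theorem 2, and hence property (c).

2. Convexity makes $J$ sequentially weak* lower semicontinuous on $\mathcal U$. So the set $\Sigma_\delta$ of global solutions is nonempty and weak* compact. If $(\mathrm P_\delta)$ is strongly stable, every element of $\Sigma_\delta$ has a multiplier, by Propositions 1 and 3.

Conversely, suppose that they all have multipliers. By Theorem 1, (6.1) holds with $\Sigma=\Sigma_\delta$. Taking $u\in\Sigma_\delta$ there, we get $\limsup_{\delta'\to\delta}V(\delta')\le V(\delta)$. Hence, if $\delta_k\to\delta$ and $u_k\in\Sigma_{\delta_k}$, every weak* cluster point of $\{u_k\}$ lies in $\Sigma_\delta$. It follows that the states of $\Sigma_{\delta_2}$ lie in $\mathcal N$ for $\delta_2$ near $\delta$. For $\delta_1<\delta_2$ near $\delta$, inequality (6.1) with $u\in\Sigma_{\delta_2}$ gives

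$$0\le V(\delta_1)-V(\delta_2)\le C(\delta_2-\delta_1).$$

This proves strong stability at $\delta$ and at all nearby values. The set has full measure because $V$ is monotone. ∎

When the constraint is imposed in the whole domain, a simple condition on the data removes all exceptional values above $\delta_0$. It also makes (A5) and the hypothesis of a multiplier unnecessary.

**Theorem 5.** *Let $K=\bar\Omega$ and $\delta>\delta_0$. Suppose that*

$$\alpha<a_0(\cdot,\delta)\ \text{ a.e. in }\Omega\qquad\text{or}\qquad\beta>a_0(\cdot,-\delta)\ \text{ a.e. in }\Omega. \tag{6.2}$$

*Then every feasible control satisfies the linearized Slater condition. For every $L$ satisfying (A3), problem $(\mathrm P_\delta)$ is strongly stable, and every local solution has the properties (a), (c), (d) and (e) of Theorem 2.*

*Proof.* By symmetry we may assume the first alternative in (6.2). Suppose that the Slater condition fails at $\bar u\in\mathcal U_\delta$, and take $\psi$ from Lemma 3. We shall prove that $\psi^+=0$. Lemma 4 with $\chi=0$ then gives the contradiction $\delta=\delta_0$.

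Since $K=\bar\Omega$, the continuous function $g=\delta-\bar y$ is nonnegative, and its zero set is $K_+$. For some $0\le c\in L^\infty(\Omega)$ it satisfies

$$Ag+cg=f:=a_0(\cdot,\delta)-\bar u,\qquad f>0\ \text{ a.e. in }\{\psi>0\}, \tag{6.3}$$

by (4.1) and (6.2).

*Step 1. $\psi^+$ is bounded.* By Lemma 3 it suffices to bound $\psi$ from above near $K_+$. There is no ball centered at a point $x_0\in K_+$ in which $\psi>0$ a.e. Indeed, in such a ball $g$ would be a nonnegative supersolution vanishing at the center. It would vanish identically, which contradicts $f>0$.

Choose $R>0$ so that the closed $4R$-neighborhood of $K_+$ lies in $\Omega\setminus K_-$. By Lemma 1, $\psi\ge-M$ there for some $M>0$. For $k>0$, the function $\min\{\psi,k\}+M$ is a nonnegative supersolution. Its essential infimum in any ball centered on $K_+$ is at most $M$. Applying (2.7) and letting $k\to\infty$, we obtain

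$$r^{-n}\int_{B_{2r}(x_0)}(\psi^+)^s\,dx\le CM^s\qquad\forall x_0\in K_+,\ 0<r<R. \tag{6.4}$$

This bounds $\psi^+$ at its Lebesgue points in $K_+$.

Now let $0<r=\operatorname{dist}(x,K_+)<R$, and let $x_0\in K_+$ be a nearest point to $x$. Then $\psi^+$ is a subsolution in $B_r(x)\subset B_{2r}(x_0)$. By (2.6) and (6.4), $\psi^+\le C'M$ a.e. in $B_{r/8}(x)$, with $C'$ independent of $x$. This proves the claim, and so $w=\psi^+\in H_0^1(\Omega)\cap L^\infty(\Omega)$.

*Step 2. A Hardy inequality.* As in the classical logarithmic estimate for supersolutions, we test (6.3) with $w^2/(g+\varepsilon)$. Young's inequality gives

$$\int_\Omega\frac{fw^2}{g+\varepsilon}\,dx+\frac{\Lambda_A}2\int_\Omega\frac{w^2|\nabla g|^2}{(g+\varepsilon)^2}\,dx\le C\|w\|^2_{H^1(\Omega)},$$

with $C$ independent of $\varepsilon>0$. Both integrands are nonnegative, and $f>0$ a.e. where $w>0$. Letting $\varepsilon\to0$, we find that

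$$w=0\ \text{ a.e. in }K_+,\qquad\int_{\{g>0\}}\frac{w^2|\nabla g|^2}{g^2}\,dx<\infty. \tag{6.5}$$

*Step 3. $w=0$.* The function $\zeta_\varepsilon=\min\{1,(g/\varepsilon-1)^+\}$ vanishes near $K_+$. Taking $\zeta=\zeta_\varepsilon^2w$ in (4.2), we get

$$\int_\Omega\zeta_\varepsilon^2|\nabla w|^2\,dx\le C\int_\Omega w^2|\nabla\zeta_\varepsilon|^2\,dx\le4C\int_{\{\varepsilon<g<2\varepsilon\}}\frac{w^2|\nabla g|^2}{g^2}\,dx.$$

The right-hand side tends to zero by (6.5). So $\nabla w=0$ a.e. outside $K_+$. By (6.5), $\nabla w=0$ a.e. in $K_+$ as well. Hence $w=0$, and the first assertion is proved.

The assertion on local solutions follows from Propositions 1 and 3. Finally, (6.1) holds with $\Sigma=\mathcal U_\delta$. By compactness, the states of $\mathcal U_{\delta_2}$ lie in $\mathcal N$ when $\delta_2>\delta$ is close to $\delta$. Taking $\delta'=\delta$ in (6.1) and minimizing over $u\in\mathcal U_{\delta_2}$ gives (3.1). ∎

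**Corollary 1.** *Let $K=\bar\Omega$, let $a_0$ be independent of $x$, and let $\alpha<\beta$ be constants. Then the conclusions of Theorem 5 hold for every $\delta>\delta_0$.*

*Proof.* If (6.2) failed, we would have $\alpha\ge a_0(\delta)\ge a_0(-\delta)\ge\beta$. ∎

## 7. Counterexamples

We show that in Theorem 2 the properties (a)–(e) can fail, and that neither $\delta>\delta_0$ nor (A5) can be omitted. The three examples satisfy (A1)–(A4) and share one construction.

Let $n=2$, $A=-\Delta$, $\Omega=B_5(0)$, $B=B_1(0)$ and $D=\Omega\setminus\bar B$. Put $x_-=(2,0)$ and $x_+=(3,0)$, and let $G$ be the Green function of $D$. For $\tau\ge0$ define

$$\psi=\tau G(x_+,\cdot)-G(x_-,\cdot)\ \text{ in }D,\qquad\psi=0\ \text{ in }\bar B.$$

We take $\tau$ so small that $\psi(4,0)<0$ and that the radial derivative $\partial_r\psi$, taken from $D$, is negative on $\partial B$. This is possible by Hopf's lemma. Then $\psi<0$ in a thin ring surrounding $\bar B$, and $\psi\ne0$ a.e. in $D$ by analyticity. Moreover, $-\Delta\psi=\nu$ in $\Omega$, where $\nu$ consists of the mass $\tau$ at $x_+$, the mass $-1$ at $x_-$, and the positive density $|\partial_r\psi|$ on $\partial B$.

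Let $K_+=\partial B\cup\{x_+\}$, $K_-=\{x_-\}$, $K=K_+\cup K_-$ and $\delta=1$. Choose $\bar y\in C_c^\infty(\Omega)$ with $\bar y=\pm1$ on $K_\pm$. In each example, $\alpha\le\bar u\le\beta$ will satisfy (4.1) and $\beta-\alpha\ge1$, with $(\alpha,\bar u,\beta)=(-1,0,1)$ in $B$. We set

$$a_0(x,y)=\bar u(x)+\Delta\bar y(x)+c(x)F(y-\bar y(x)).$$

Here $0\le c\in L^\infty(\Omega)$, and $F$ is smooth and nondecreasing, vanishes on $[-\varepsilon,\varepsilon]$, and satisfies $|F(t)-t|\le2\varepsilon$. Then $\bar y$ is the state of $\bar u$, and $w=y_u-\bar y$ solves

$$-\Delta w+cF(w)=u-\bar u,\qquad w|_\Gamma=0.$$

**Lemma 5.** *1. Let $u$ be feasible, and suppose that $\|w\|_\infty\le\varepsilon$ or $c=0$. Then $u=\bar u$ and $w=0$ in $D$, and $w|_B\in H_0^2(B)$.*

*2. If $\tau>0$, then $c$ and $\varepsilon$ can be chosen so that $\delta_0<1$.*

*Proof.* 1. We have $-\Delta w=u-\bar u$, with $w\le0$ on $K_+$ and $w\ge0$ on $K_-$. By (4.1),

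$$\int_\Omega|\psi||u-\bar u|\,dx=\int_Kw\,d\nu\le0.$$

Hence $u=\bar u$ in $D$ and $w=0$ on $\partial B$. So $w$ is harmonic in $D$ and vanishes on $\partial D$, which gives $w=0$ in $D$. Since $w\in H^2(\Omega)$, the last claim follows.

2. Take $0<d<1/4$ with $\psi>0$ in $B_{3d}(x_+)$. Let $U_1$ and $U_2$ be the open discs whose diameters are the segments $[3/2,3-2d]$ and $[3-d,9/2]$ of the first axis. Let $U_3=B_{5/4}(0)$ and $U=U_1\cup U_2\cup U_3$. The three discs have disjoint closures. The disc $U_1$ contains $K_-$ and meets $\{\psi>0\}$. The discs $U_2$ and $U_3$ cover $K_+$, and each meets $\{\psi<0\}$.

Put $v=1$ in $U_1\cap\{\psi>0\}$, $v=-1$ in $(U_2\cup U_3)\cap\{\psi<0\}$, and $v=0$ elsewhere. Then $\bar u+tv\in\mathcal U$ for $0\le t\le1$. Let $c=M\mathbf 1_{\Omega\setminus U}$, and let $w_M\in H_0^1(\Omega)$ solve $-\Delta w_M+cw_M=v$.

The energy estimate shows that, as $M\to\infty$, $w_M$ converges weakly in $H_0^1(\Omega)$ to the solution $w_\infty\in H_0^1(U)$ of $-\Delta w_\infty=v$ in $U$. The convergence is locally uniform in $U$, because $w_M-w_\infty$ is harmonic there. Now $w_\infty>0$ in $U_1$ and $w_\infty<0$ in $U_2\cup U_3$. We can therefore fix $M$, and then $t\in(0,1]$, so that $\|\bar y+tw_M\|_K<1$.

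For $u=\bar u+tv$ we have $(-\Delta+c)(w-tw_M)=c\,(w-F(w))$. By (2.2), $\|w-tw_M\|_\infty\le CM\varepsilon$. Thus $N(u)<1$ for small $\varepsilon$. ∎

**Example 1 (a local solution without multiplier).** Take $\tau>0$, with $c$ and $\varepsilon$ from Lemma 5, so that $\delta>\delta_0$. Let $\alpha=-1$, $\beta=1$, $\bar u=-\operatorname{sign}\psi$ and $L=u^2/2$. By Lemma 5, every feasible $u$ near $\bar u$ satisfies

$$J(u)=J(\bar u)+\tfrac12\|u-\bar u\|^2_{L^2(\Omega)}.$$

So $\bar u$ is a strict local solution. It is not constant and takes only three values, so $\bar u\notin H^1(\Omega)$. By Theorem 3, none of the properties (a)–(e) holds.

For the other two examples we take $\bar u=0$. We put $\alpha=0$ in $\{\psi>0\}$ and $\alpha=-1$ elsewhere, and $\beta=0$ in $\{\psi<0\}$ and $\beta=1$ elsewhere. The cost is given by

$$L(x,y,u)=\frac12u^2-\frac\lambda2(y-\bar y(x))^2+(y-\bar y(x))^4,$$

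where $\lambda$ is the minimum of $\int_B|\Delta\phi|^2\,dx$ over $\phi\in H_0^2(B)$ with $\int_B\phi^2\,dx=1$. This is the first eigenvalue of the clamped circular plate. It is classical that the minimizer $\phi$ is a multiple of

$$\frac{I_0(k|x|)}{I_0(k)}-\frac{J_0(k|x|)}{J_0(k)},\qquad k^4=\lambda,$$

where $J_0$ and $I_0$ are the Bessel functions. The Laplacian of this function equals $2k^2$ on $\partial B$, so we may assume $\Delta\phi>0$ there.

We have $J(\bar u)=0$ and $J'(\bar u)=0$, so that $0\in\mathcal M(\bar u)$. By Lemma 5, $J(u)\ge\int w^4\,dx$ for feasible $u$ near $\bar u$. Hence $\bar u$ is a strict local solution in every $L^q(\Omega)$.

Nevertheless, no penalization is exact. For small $\eta,t>0$, let $\phi_\eta(x)=\phi(x/(1+\eta))$, extended by zero, and let $u=-t\Delta\phi_\eta$. In the ring $1<|x|<1+\eta$ we have $u\le0$ and $\psi<0$, so $u\in\mathcal U$. The corresponding $w$ is $t\phi_\eta$. It vanishes at $x_\pm$ and is $O(t\eta^2)$ on $\partial B$. Consequently,

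$$J_\rho(u)\le\frac{\lambda t^2}2\big[(1+\eta)^{-2}-(1+\eta)^2\big]+Ct^4+C\rho\,t\eta^2.$$

With $\eta=t^{3/2}$, the right-hand side is at most $-\lambda t^{7/2}+C(1+\rho)t^4$. This is negative for small $t$, while $\|u-\bar u\|_\infty=O(t)$. So $\bar u$ is not a local solution of $(\mathrm P_{\delta,\rho})$ for any $\rho$ or any $q$.

**Example 2 (the threshold must be excluded).** Take $\tau=0$ and $c=0$. Then $\alpha=-1$ and $\beta\ge0$, so (A5) holds. By Lemma 5, every feasible control has $N(u)=1$. Thus $\delta=\delta_0$, and $\bar u$ is the unique global solution. It has a multiplier but admits no exact penalization.

**Example 3 (the gap condition cannot be omitted).** Take $\tau>0$, with $c$ and $\varepsilon$ from Lemma 5. Then $\delta>\delta_0$, $\beta-\alpha\ge1$, and $\bar u$ is a strict local solution with a multiplier, but it admits no exact penalization. The only hypothesis of Theorem 2 that fails is (A5).
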